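\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{rmq}{Remark}

\title{\LARGE \bf
Source identification for wave equations with unknown initial state:\\ a Nyquist law in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a wave equation on a smooth compact connected Riemannian manifold with boundary, driven by a force $\sigma(t)q(x)$ with a known $P$-periodic profile $\sigma$. Both $q$ and the initial state are unknown. The output is the Neumann derivative on an arbitrary open part $\Gamma$ of the boundary, and $R$ is the largest distance to $\Gamma$. If $P<2R$, the source is never identifiable. If $P>2R$ and the Fourier coefficients of $\sigma$ have a subexponential lower bound, a record longer than $P+2R$ determines the source and the initial state, with no geometric control condition. Behind this lies a counting law which does not depend on the dimension: a nonzero source is non-radiating at only $O(r)$ frequencies below $r$. For separated real sequences having a density, the optimal bound on that density is $R/\pi$, under either exact observability or a non-resonance condition. We also obtain a sampling theorem for the Dirichlet-to-Neumann map between two arbitrary boundary patches.
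\end{abstract}

\section{INTRODUCTION}

In \cite{CM}, Chapouly and Mirrahimi used the back-and-forth observers of \cite{AB,RTW} to recover the amplitude of a harmonic force $q(x)\cos\omega t$ acting on a string. Like the uniqueness theorem of Yamamoto \cite{Y}, their method needs the initial state, and they point out that observability is lost without it. The obstruction is that a source may fail to radiate at a given frequency \cite{BC}. The natural remedy is to excite more frequencies. For finitely many parameters, adaptive control asks for one spectral line per parameter \cite{BS}. We ask how many are needed when the parameter is a function of $n$ variables.

Let $(M,g)$ be a smooth compact connected Riemannian manifold of dimension $n\ge1$ with nonempty boundary. Let $V\in C^\infty(M)$, $V\ge0$, and $\mathcal A=-\Delta_g+V$. We call $(M,g,V)$ a \emph{medium}. For a nonempty open set $\Gamma\subset\partial M$, put
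$$d(x)=\operatorname{dist}(x,\Gamma),\qquad R=\max_M d .$$
We consider the system
\begin{equation}\label{sys}
\left\{
\begin{array}{l}
(\partial_t+\alpha)^2u+\mathcal Au=\sigma(t)q(x)\ \text{ in }(0,T)\times M,\\
u=0\ \text{ on }(0,T)\times\partial M,\\
u(0)=u_0,\quad u_t(0)=u_1,\\
y=\partial_\nu u\ \text{ on }(0,T)\times\Gamma .
\end{array}\right.
\end{equation}
The damping $\alpha\ge0$ is a known constant, and the main case is $\alpha=0$. The profile $\sigma\in L^2_{loc}(\mathbb R)$ is known and $P$-periodic:
$$\sigma(t)=\sum_{k\in\mathbb Z}c_ke^{-ik\omega t},\qquad\omega=2\pi/P .$$
We call \eqref{sys} \emph{identifiable} if $(q,u_0,u_1)\mapsto y$ is injective on $L^2\times H^1_0\times L^2$.

\smallskip
\textbf{Claim 1.} Let $\alpha=0$, with any medium and any $\Gamma$. If $P<2R$, then \eqref{sys} is not identifiable, whatever $\sigma$ and $T$. If $P>2R$, $T>P+2R$ and
\begin{equation}\label{sub}
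\inf_{k\in\mathbb Z} e^{\eta|k|}|c_k|>0\quad\text{for every }\eta>0,
\end{equation}
then \eqref{sys} is identifiable.

\begin{rmq}
A sawtooth satisfies \eqref{sub}. If we only assume that no $c_k$ vanishes, the conclusion holds outside a bounded set of periods of Hausdorff dimension zero. With $\alpha>0$ the threshold becomes $R$ and there are no exceptional periods. See Theorem~\ref{th:id}.
\end{rmq}

We say that $q\in L^2(M)$ is \emph{silent} (or non-radiating) at $z\in\mathbb C$ if some $\varphi\in H^2\cap H^1_0$ satisfies
\begin{equation}\label{sil}
(\mathcal A-z^2)\varphi=q,\qquad\partial_\nu\varphi=0\ \text{ on }\Gamma .
\end{equation}
Claim 1 comes from a study of these frequencies, which also addresses uniqueness in the multi-frequency inverse source problem.

\smallskip
\textbf{Claim 2.} There is $D$, depending only on the medium and $\Gamma$, such that every $q\ne0$ is silent at no more than $Dr$ pairs $\pm z$ with $|z|\le r$, for $r$ large. Suppose moreover that $q\neq0$ is silent on a separated positive sequence with $k/z_k\to\varrho$. If the wave equation is exactly observable from $\Gamma$ in some time, or if $z_k$ stays at distance at least $e^{-o(k)}$ from the eigenfrequencies, then $\varrho\le R/\pi$. Conversely, every density $0<\varrho<R/\pi$ is attained by an arithmetic progression.

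\smallskip
In dimension one, Claim 2 belongs to the classical theory of zeros of entire functions \cite{Lev}. In higher dimension, the uniqueness theorems we know for general media use a set of frequencies with an accumulation point, or a whole spectrum, which has about $r^n$ elements below $r$. See \cite{BLT,EV} for homogeneous media and \cite{ACTV} for heterogeneous ones. A reduction of the frequency set for finite-dimensional families of sources in a homogeneous planar medium is given in \cite{KKK}. Abstract frame criteria for periodic inputs with an unknown initial state appear in dynamical sampling \cite{DS}. Claim 2 shows that equally spaced frequencies suffice in every smooth medium and every dimension, with partial data. Under its hypotheses, the critical spacing is set by $R$, and not by the diameter or the control time of \cite{BLR}.

The linear count also applies to measurements of the medium. Theorem~\ref{th:dn} shows that if the Dirichlet-to-Neumann maps of two media, from one patch to another, agree on a set of frequencies of large enough upper density, then they agree at all frequencies. In dimension one the sharp condition for potentials is due to Horv\'ath \cite{H}. In higher dimension, \cite{BR} assumes an accumulation point. When the patches coincide, $V=0$ and $n\ge3$, the preprint \cite{OAI} recovers the metric from the zero frequency alone. Theorem~\ref{th:dn} is therefore mainly of interest for disjoint patches, where one frequency is not enough \cite{DKN}.

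The main difficulty is that the boundary response has about $r^n$ poles below $r$, so that Jensen's formula does not give a linear bound on its zeros. We combine the solutions of \eqref{sil} at different frequencies into one function of low spatial frequency, to which quantitative unique continuation applies. For the sharp constant, the weights come from a canonical product, as in \cite{Lev}, and from a Gaussian, as in \cite{Rob,Tat}.

Section~\ref{s:freq} reduces \eqref{sys} to \eqref{sil} and constructs silent sources. Section~\ref{s:count} proves the two claims. Section~\ref{s:dn} treats the Dirichlet-to-Neumann map, and Section~\ref{s:ex} gives examples.

\section{A frequency-domain problem}\label{s:freq}

\subsection{Known results}

We write $\|\cdot\|$ for the $L^2$ norm. Let $A$ be the Dirichlet realization of $\mathcal A$, with orthonormal eigenbasis $Ae_j=\lambda_j^2e_j$, $\lambda_j>0$. Weyl's law gives $\#\{j:\lambda_j\le r\}=O(r^n)$. A \emph{free wave} is a solution of $v''+Av=0$ with data in $H^1_0\times L^2$. Free waves propagate at speed at most one. We use five further published results.

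\smallskip
(F1) \emph{Hidden regularity} \cite{LLT}. If $u''+Au=f$ on a bounded interval $I$ with $0\in\overline I$, then
$$\|\partial_\nu u\|_{L^2(I\times\Gamma)}\le C\big(\|u(0)\|_{H^1}+\|u'(0)\|+\|f\|_{L^1L^2}\big).$$

(F2) \emph{Unique continuation} \cite{Tat,KKL}. A free wave with $\partial_\nu v=0$ on $(-\ell,\ell)\times\Gamma$ vanishes where $d(x)+|t|<\ell$. In particular $v=0$ if $\ell>R$.

(F3) \emph{Its quantitative form} \cite[Theorems 1.1 and 6.1]{LL}. For $\ell>R$ there are $C_0,\kappa,\gamma_0>0$ such that, for $w\in H^1_0$, $v(t)=\cos(t\sqrt A)w$ and $\gamma\ge\gamma_0$,
$$\|w\|\le C_0e^{\kappa\gamma}\|\partial_\nu v\|_{L^2((-\ell,\ell)\times\Gamma)}+\frac{C_0}{\gamma}\|A^{1/2}w\| .$$

(F4) \emph{Canonical products} \cite[Theorem XXXI]{Lev}. Let $z_k>0$, $z_{k+1}-z_k\ge\delta>0$ and $k/z_k\to\varrho$. Put $G(z)=\prod_k(1-z^2/z_k^2)$. For every $\eta>0$,
$$\frac1{|G'(z_k)|}\le C_\eta e^{\eta z_k},\qquad
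\frac1{|G(z)|}\le C_\eta e^{-\pi\varrho|\operatorname{Im}z|+\eta|z|},$$
the second bound holding at distance at least $\delta/2$ from all $\pm z_k$.

For the last result we enlarge $M$ across $\Gamma$. Extend $g$ and $V$ smoothly to an exterior collar $\partial M\times[0,1)$. Choose $0\le\chi\in C_c^\infty(\Gamma)$, $\chi\not\equiv0$, and set
$$\tilde M=M\cup\{(x,s):0\le s\le\chi(x)\}.$$
We take $\chi$ small, so that the Dirichlet operator $\tilde A$ on $\tilde M$ is positive. Let $\mathcal O$ be the interior of $\tilde M\setminus M$, and let $\Pi_\lambda$ be the spectral projector of $\tilde A$ on $[0,\lambda^2]$.

(F5) \emph{Spectral inequality} (\cite{LR,JL}; see \cite{LBM} for potentials). There is $K\ge1$ such that, for all $\lambda\ge0$ and $f\in L^2(\tilde M)$,
$$\|\Pi_\lambda f\|\le Ke^{K\lambda}\|\Pi_\lambda f\|_{L^2(\mathcal O)} .$$

A tilde on a function denotes its extension by zero to $\tilde M$. If $\varphi$ solves \eqref{sil}, both of its Cauchy data vanish on $\Gamma$. Hence $\tilde\varphi\in D(\tilde A)$ and $(\tilde A-z^2)\tilde\varphi=\tilde q$.

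\subsection{Reduction to silent frequencies}

\begin{prp}\label{p:red}
Let $T>P+2R$ and let $u$ solve \eqref{sys} with $y=0$. Whenever $c_k\ne0$, the source $q$ is silent at $k\omega+i\alpha$, with a solution $\varphi_k$ of \eqref{sil} such that $\|\varphi_k\|\le C/|c_k|$. If $q=0$, then $u=0$.
\end{prp}

\textit{Proof.} Extend $u$ to all times by solving the equation. Then $e^{\alpha t}(u(t+P)-u(t))$ is a free wave with zero output on $(0,T-P)$. By (F2) it vanishes, so $u$ is $P$-periodic. The coefficients
$$\hat u_k=\frac1P\int_0^Pu(t)e^{ik\omega t}dt$$
are bounded in $L^2$ and satisfy $(A-(k\omega+i\alpha)^2)\hat u_k=c_kq$. In particular $\hat u_k\in D(A)$. By (F1) and density, the normal derivative commutes with the time integral, so $\partial_\nu\hat u_k=0$ on $\Gamma$. Take $\varphi_k=\hat u_k/c_k$. If $q=0$, apply (F2) to $e^{\alpha t}u$. \hfill$\square$

\subsection{Construction of silent sources}

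Let $S(s)=A^{-1/2}\sin(s\sqrt A)$. For $0\le s\le P$, define
$$Z_h(s)=\begin{cases}\cos\big((s-P/2)\sqrt A\big)h,&\alpha=0,\\
e^{-\alpha s}\big(e^{\alpha P}S(s)+S(P-s)\big)h,&\alpha>0,\end{cases}$$
where $h\in H^1_0$ in the first case and $h\in L^2$ in the second. Then $Z_h$ solves the homogeneous equation and $Z_h(0)=Z_h(P)$. The jump $q_h=Z_h'(0)-Z_h'(P)$ is
\begin{equation}\label{qh}
q_h=\begin{cases}2\sqrt A\sin(P\sqrt A/2)h,&\alpha=0,\\
2\big(\cosh\alpha P-\cos(P\sqrt A)\big)h,&\alpha>0 .\end{cases}
\end{equation}
The periodic extension of $Z_h$ therefore satisfies
\begin{equation}\label{comb}
(\partial_t+\alpha)^2Z_h+AZ_h=q_h\sum_{m\in\mathbb Z}\delta(t-mP).
\end{equation}
Taking Fourier coefficients gives
\begin{equation}\label{coef}
\big(A-(k\omega+i\alpha)^2\big)\int_0^PZ_h(s)e^{ik\omega s}ds=q_h .
\end{equation}

\begin{prp}\label{p:non}
Let $\alpha=0$ and $P<2R$, or $\alpha>0$ and $P<R$. There is a smooth $q\ne0$ which is silent at every $k\omega+i\alpha$, $k\in\mathbb Z$. For every $P$-periodic $\sigma$, this source and suitable initial data give $y=0$ for all times.
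\end{prp}

\textit{Proof.} Put $L=P/2$ if $\alpha=0$ and $L=P$ otherwise. As $L<R$, there is a smooth $h\ne0$ with compact support in $\{d>L\}\setminus\partial M$. By finite speed of propagation, $Z_h$ vanishes near $\Gamma$. If $q_h$ were zero, \eqref{comb} and (F2) would give $Z_h=0$, and hence $h=0$. So $q_h\ne0$, and it is silent by \eqref{coef}. By \eqref{comb}, the function $u(t)=\int_0^P\sigma(t-s)Z_h(s)ds$ solves \eqref{sys} with $q=q_h$. It vanishes near $\Gamma$. \hfill$\square$

\section{Counting silent frequencies}\label{s:count}

\subsection{A linear bound}

\begin{thm}\label{th:lin}
Let $q$ be silent at $z_1,\dots,z_N\in\mathbb C$, where $|z_k|\le r$ and the $z_k^2$ are distinct. Then
\begin{equation}\label{lin}
\|\Pi_r\tilde q\|\le Ke^{3Kr}\,4^{-N}\|q\| .
\end{equation}
In particular, with $D=3K$, for each $q\ne0$ we have $N\le Dr$ once $r$ is large enough.
\end{thm}

\textit{Proof.} Let $\varphi_k$ solve \eqref{sil} at $z_k$, and set
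$$Q(\mu)=\prod_{k=1}^N(\mu-z_k^2),\qquad\psi=\sum_{k=1}^N\frac{\tilde\varphi_k}{Q'(z_k^2)} .$$
The polynomials $Q_k(\mu)=Q(\mu)/(\mu-z_k^2)$ satisfy $\sum_kQ_k/Q'(z_k^2)=1$, by Lagrange interpolation. If $\tilde Ae=\lambda^2e$, then $Q(\lambda^2)(\tilde\varphi_k,e)=Q_k(\lambda^2)(\tilde q,e)$. Summing over $k$,
$$Q(\lambda^2)(\psi,e)=(\tilde q,e).$$
We have $|Q(\lambda^2)|\le(2r^2)^N$ for $\lambda\le r$ and $|Q(\lambda^2)|\ge(8r^2)^N$ for $\lambda\ge3r$. Thus
\begin{gather*}
\|\Pi_r\tilde q\|\le(2r^2)^N\|\Pi_{3r}\psi\|,\\
\|(I-\Pi_{3r})\psi\|\le(8r^2)^{-N}\|q\|.
\end{gather*}
Since $\psi=0$ on $\mathcal O$, (F5) gives
$$\|\Pi_{3r}\psi\|\le Ke^{3Kr}\|(I-\Pi_{3r})\psi\|.$$
These three inequalities prove \eqref{lin}. If $q\ne0$, then $\|\Pi_r\tilde q\|\ge\|q\|/2$ for large $r$. Hence $N\log4\le3Kr+\log(2K)$, and $\log4>1$. \hfill$\square$

\begin{rmq}
Estimate \eqref{lin} is a statement about finite data. It says that $O(r)$ frequencies determine about $r^n$ Fourier coefficients of $\tilde q$, up to an error which is exponentially small relative to $\|q\|$.
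\end{rmq}

\subsection{Asymptotic analysis}

We now find the sharp constant.

\begin{thm}\label{th:sharp}
Let $z_k>0$, $z_{k+1}-z_k\ge\delta>0$ and $k/z_k\to\varrho>R/\pi$. Suppose that $q$ is silent at every $z_k$, with solutions of \eqref{sil} satisfying
\begin{equation}\label{growth}
\|\varphi_k\|\le C_\eta e^{\eta z_k}\quad\text{for every }\eta>0 .
\end{equation}
Then $q=0$.
\end{thm}

\textit{Proof.} Fix $\ell\in(R,\pi\varrho)$, and put $b=(\pi\varrho-\ell)/2$ and $c=b^2/2$. With $G$ as in (F4), let $a_k=2z_k/G'(z_k)$. For $s>0$ and $t\in\mathbb R$, define
\begin{align*}
\theta(s,t)&=\sum_ka_ke^{-sz_k^2}\cos(tz_k),\\
W(s,t)&=\sum_ka_ke^{-sz_k^2}\cos(tz_k)\,\varphi_k .
\end{align*}
By (F4), \eqref{growth} and $A\varphi_k=z_k^2\varphi_k+q$, the second series and all its derivatives in $(s,t)$ converge locally uniformly in $D(A)$. Hence $\partial_\nu W=0$ on $\Gamma$, and $W$ solves both a wave equation and a heat equation:
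\begin{equation}\label{both}
(\partial_t^2+A)W=\theta q,\qquad(\partial_s+A)W=\theta q .
\end{equation}
We study $w(s)=W(s,0)$ as $s\to0^+$.

\smallskip
\emph{Step 1: a residue computation.} Let $F(z)$ be either $\cos(tz)$ with $|t|\le\ell$, or $(\lambda_j^2-z^2)^{-1}$ with $j$ fixed and $G(\lambda_j)\ne0$. We integrate
$$zF(z)e^{-sz^2}/G(z)$$
around the strip $|\operatorname{Im}z|\le b/s$. We close the contour by vertical segments through midpoints of consecutive zeros of $G$. By (F4) and the Gaussian factor, their contribution tends to zero as they go to infinity.

On the lines $z=x\pm ib/s$, for small $s$, we have $|F(z)|\le Ce^{\ell b/s}$. Since $\pi\varrho-\ell=2b$, the integrand is bounded there by
$$C_\eta\exp\Big(-sx^2-\frac{b^2}s+2\eta|x|+\frac{2\eta b}s\Big).$$
The integral is thus $O(s^{-1/2}e^{(\eta^2+2\eta b-b^2)/s})$. With $\eta=b/8$, the sum of the residues is $O(e^{-c/s})$.

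The poles $\pm z_k$ together contribute $a_kF(z_k)e^{-sz_k^2}$. The first choice of $F$ therefore gives
\begin{equation}\label{theta}
\sup_{|t|\le\ell}|\theta(s,t)|\le Ce^{-c/s}.
\end{equation}
For the second choice, the poles $\pm\lambda_j$ add $-e^{-s\lambda_j^2}/G(\lambda_j)$. As $(\varphi_k,e_j)=(q,e_j)/(\lambda_j^2-z_k^2)$, we obtain
$$\lim_{s\to0}\,(w(s),e_j)=\frac{(q,e_j)}{G(\lambda_j)}\quad\text{if }G(\lambda_j)\ne0 .$$
If $G(\lambda_j)=0$, then $\lambda_j$ is one of the $z_k$, and \eqref{sil} gives $(q,e_j)=0$ directly. So it suffices to prove that $\|w(s)\|\to0$.

\smallskip
\emph{Step 2: $w(s)$ has frequency $o(1/s)$.} We show that, for each fixed $\beta>0$,
\begin{equation}\label{freq}
\|A^{1/2}w(s)\|\le\frac\beta s\|w(s)\|+o(1).
\end{equation}
By (F4), \eqref{growth} and the separation of the $z_k$, for every $\eta>0$ and $s\le1$,
\begin{equation}\label{apriori}
\|w(s)\|\le C_\eta\sum_ke^{\eta z_k-sz_k^2}\le C'_\eta s^{-1/2}e^{\eta^2/(2s)} .
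\end{equation}
The heat equation in \eqref{both} gives
$$w(s)=e^{-sA/2}w(s/2)+\int_{s/2}^s\theta(s',0)e^{-(s-s')A}q\,ds' .$$
The integral tends to zero in $H^1_0$, by \eqref{theta} and the bound $\|A^{1/2}e^{-\tau A}\|\le\tau^{-1/2}$. For $\lambda\ge\beta/s$ we have
$$\lambda e^{-s\lambda^2/2}\le s^{-1/2}e^{-\beta^2/(4s)} .$$
Apply \eqref{apriori} at $s/2$ with $\eta=\beta/4$. It follows that the part of $w(s)$ with $\lambda_j>\beta/s$ tends to zero in $H^1_0$. The remaining part contributes at most $(\beta/s)\|w(s)\|$ to $\|A^{1/2}w(s)\|$. This proves \eqref{freq}.

\smallskip
\emph{Step 3: unique continuation.} Let $v(t)=\cos(t\sqrt A)w(s)$. The difference $W(s,\cdot)-v$ solves the wave equation with source $\theta q$ and zero data at $t=0$. Since $\partial_\nu W=0$ on $\Gamma$, (F1) and \eqref{theta} give
$$\|\partial_\nu v\|_{L^2((-\ell,\ell)\times\Gamma)}\le Ce^{-c/s}.$$
Use (F3) with $\gamma=c/(2\kappa s)$, and \eqref{freq} with $\beta=c/(4\kappa C_0)$. For small $s$,
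$$\|w(s)\|\le Ce^{-c/(2s)}+\tfrac12\|w(s)\|+o(1).$$
Hence $\|w(s)\|\to0$, and $q=0$ by Step 1. \hfill$\square$

\medskip
The growth condition is automatic under either of the following hypotheses.

(O) \emph{Exact observability.} For some $T_0$ and $C$, all free waves satisfy
$$\|v(0)\|_{H^1}+\|v'(0)\|\le C\|\partial_\nu v\|_{L^2((0,T_0)\times\Gamma)}.$$
This holds under the geometric control condition \cite{BLR}. The size of $T_0$ plays no role below.

(NR) \emph{Non-resonance.} For every $\eta>0$, we have $\min_j|z_k-\lambda_j|\ge e^{-\eta k}$ for all large $k$.

\begin{prp}\label{p:growth}
In Theorem~\ref{th:sharp}, condition \eqref{growth} follows from either (O) or (NR). The set $\mathcal E$ of those $\omega>0$ for which $z_k=k\omega$ violates (NR) has Hausdorff dimension zero.
\end{prp}

\textit{Proof.} The function $\cos(z_kt)\varphi_k$ solves the wave equation with source $\cos(z_kt)q$ and has zero output. By (F1), the free wave $\cos(t\sqrt A)\varphi_k$ has output of norm at most $C\|q\|$ on $(0,T_0)$. Under (O), the $\varphi_k$ are therefore bounded. Under (NR), we use
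$$\|\varphi_k\|\le\frac{\|q\|}{z_k\min_j|z_k-\lambda_j|}$$
for large $k$.

Now fix $\eta,B>0$. By Weyl's law, the $\omega\le B$ with $\min_j|k\omega-\lambda_j|<e^{-\eta k}$ are covered by $O(k^n)$ intervals of length at most $2e^{-\eta k}$. Since $\sum_kk^ne^{-p\eta k}<\infty$ for every $p>0$, the points covered for infinitely many $k$ form a set of dimension zero. The set $\mathcal E$ is a countable union of such sets. \hfill$\square$

\smallskip
Claim 2 follows from Theorems~\ref{th:lin} and~\ref{th:sharp}, Proposition~\ref{p:growth}, and Proposition~\ref{p:non} with $\alpha=0$ and $P=2\pi\varrho$.

\subsection{Identification of the source and the state}

Together with Proposition~\ref{p:non}, the next theorem implies Claim 1. Define
$$E=\{P\in(2R,2\pi D]:\ 2\pi/P\in\mathcal E\}.$$
This set is bounded, has Hausdorff dimension zero, and depends only on the medium and $\Gamma$.

\begin{thm}\label{th:id}
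Suppose that no $c_k$ vanishes and that $T>P+2R$.

(i) Let $\alpha=0$ and $P>2R$. Then \eqref{sys} is identifiable if \eqref{sub} holds, or if (O) holds, or if $P\notin E$.

(ii) Let $\alpha>0$. Then \eqref{sys} is identifiable if and only if $P\ge R$.
\end{thm}

\textit{Proof.} Let $y=0$. By Proposition~\ref{p:red}, $q$ is silent at every $k\omega+i\alpha$, and we only have to show that $q=0$.

(i) The sequence $z_k=k\omega$, $k\ge1$, has density $P/(2\pi)>R/\pi$. If $P>2\pi D$, Theorem~\ref{th:lin} gives $q=0$. Otherwise we apply Theorem~\ref{th:sharp}. Condition \eqref{growth} follows from $\|\varphi_k\|\le C/|c_k|$ under \eqref{sub}, and from Proposition~\ref{p:growth} in the two other cases.

(ii) Necessity is Proposition~\ref{p:non}. Let $P\ge R$. The second operator in \eqref{qh} is invertible on $L^2$, so $q=q_h$ for some $h\in L^2$. No $(k\omega+i\alpha)^2$ is an eigenvalue of $A$, so the integrals in \eqref{coef} are the solutions of \eqref{sil}. Hence all Fourier coefficients of $\partial_\nu Z_h|_\Gamma$ vanish. With $p(s)=\partial_\nu S(s)h|_\Gamma$, this reads
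$$e^{\alpha P}p(s)+p(P-s)=0,\qquad0<s<P .$$
Exchanging $s$ and $P-s$ and using $e^{2\alpha P}\ne1$, we get $p=0$ on $(0,P)$. Since $p$ is odd, it vanishes on $(-P,P)$. By (F2), $h=0$ on $\{d<P\}$. The set $\{d=R\}$ has measure zero, because $|\nabla d|=1$ almost everywhere. Thus $h=0$ and $q=0$. \hfill$\square$

\begin{rmq}
For $\alpha=0$ two points remain undecided. One is the endpoint $P=2R$. The other is whether identifiability can really fail for some $P\in E$, when neither \eqref{sub} nor (O) holds.
\end{rmq}

\section{Sampling of the boundary response}\label{s:dn}

\subsection{An entire right inverse}

On an interval, solving the Cauchy problem from one end gives a right inverse of $\mathcal A-z^2$ which is entire of exponential type in $z$. In higher dimension the Cauchy problem is ill-posed, but such an inverse still exists. We build it by transposing the dyadic scheme of Lebeau and Robbiano \cite{LR} from time to the spectral parameter.

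\begin{prp}\label{p:entire}
There are $C,\tau>0$ and an entire family of bounded operators $X(\mu):L^2(M)\to H^2(M)$, with $\|X(\mu)\|\le Ce^{\tau\sqrt{|\mu|}}$, such that
$$(\mathcal A-\mu)X(\mu)f=f,\qquad X(\mu)f=0\ \text{ on }\partial M\setminus\operatorname{supp}\chi .$$
\end{prp}

\textit{Proof.} We work on $L^2(\tilde M)$. For $j\ge0$, put $m_j=2^j$ and $\pi_j=\Pi_{m_j}$. On the range of $\pi_j$, define $B_j=1_{\mathcal O}(\pi_j1_{\mathcal O}\pi_j)^{-1}$. By (F5), this operator is well defined and $\|B_j\|\le Ke^{Km_j}$. It takes values in $L^2(\mathcal O)$, and $\pi_jB_j=I$. Define recursively, for $J\ge0$,
$$H_J=\pi_J+\sum_{j<J}\tilde A^{m_j}\pi_JY_j,\qquad Y_J=-B_J\tilde A^{-m_J}H_J .$$
By construction,
\begin{equation}\label{kill}
\pi_J+\sum_{j\le J}\tilde A^{m_j}\pi_JY_j=0 .
\end{equation}

Let $J\ge1$. Identity \eqref{kill} at level $J-1$ says that $\pi_{J-1}H_J=0$. Hence
$$\|Y_J\|\le Ke^{Km_J}4^{-(J-1)m_J}\|H_J\| .$$
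Put $b_j=4^{jm_j}\|Y_j\|$ and $s_J=1+\sum_{j\le J}b_j$. Since $(J-j)2^j\le2^{J-1}$ for $j<J$,
$$\|H_J\|\le1+\sum_{j<J}4^{(J-j)m_j}b_j\le2^{m_J}s_{J-1}.$$
Therefore $b_J\le K(8e^K)^{m_J}s_{J-1}$. With $a=1+8Ke^K$ we get $s_J\le a^{m_J}s_{J-1}$, so $s_J\le s_0a^{2m_J}$. This means that
$$\|Y_j\|\le s_0(a/m_j)^{2m_j}.$$
As $m^{-2m}\le4^m/(2m)!$, the series
$$Y(\mu)=I+\sum_{j\ge0}\mu^{m_j}Y_j$$
is entire, and $\|Y(\mu)\|\le Ce^{2a\sqrt{|\mu|}}$.

Let $\mu_*$ be an eigenvalue of $\tilde A$, with eigenprojector $\pi_*$. Multiplying \eqref{kill} on the left by $\pi_*$ and letting $J\to\infty$ gives $\pi_*Y(\mu_*)=0$. So all singularities of
$$\tilde X(\mu)=(\tilde A-\mu)^{-1}Y(\mu)$$
are removable. By Weyl's law, each interval $[\rho,\rho+1]$, $\rho\ge0$, contains a point $\rho'$ at distance at least $C^{-1}(1+\rho)^{-n/2}$ from the spectrum. We apply the maximum principle on $|\mu|\le\rho'$, and then the identity $\tilde A\tilde X=\mu\tilde X+Y$. This shows that $\tilde X$ is entire from $L^2$ to $D(\tilde A)$, with norm at most $Ce^{3a\sqrt{|\mu|}}$.

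Finally, set $X(\mu)f=(\tilde X(\mu)\tilde f)|_M$. It is a right inverse because every $Y_j\tilde f$ vanishes on $M$. The boundary condition holds because $\partial M\setminus\operatorname{supp}\chi\subset\partial\tilde M$. \hfill$\square$

\subsection{The sampling theorem}

Consider two media $(M_i,g_i,V_i)$, $i=1,2$. Let $\Gamma_{\rm in}$ and $\Gamma_{\rm out}$ be nonempty open subsets of $\partial M_1$, possibly disjoint, identified by diffeomorphisms with open subsets of $\partial M_2$. For $\mu$ outside both Dirichlet spectra and $h\in C_c^\infty(\Gamma_{\rm in})$, put $\Lambda_i(\mu)h=\partial_\nu v|_{\Gamma_{\rm out}}$, where
$$(\mathcal A_i-\mu)v=0,\qquad v|_{\partial M_i}=h .$$

\begin{thm}\label{th:dn}
There is $D'$, depending only on the two media and the two patches, with the following property. Let $\mathcal Z$ be a set of $z>0$ whose squares lie outside both spectra, such that
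$$\limsup_{r\to\infty}\frac{\#(\mathcal Z\cap(0,r])}{r}>D' .$$
If $\Lambda_1(z^2)=\Lambda_2(z^2)$ for all $z\in\mathcal Z$, then $\Lambda_1(\mu)=\Lambda_2(\mu)$ for every $\mu$ outside both spectra.
\end{thm}

\textit{Proof.} Let $X_1,\tau_1$ be given by Proposition~\ref{p:entire} for $(M_1,\Gamma_{\rm in})$, and $X_2,\tau_2$ for $(M_2,\Gamma_{\rm out})$. Set $D'=e(\tau_1+\tau_2)/2$.

Fix $\mu_0$ outside both spectra, $h_1\in C_c^\infty(\Gamma_{\rm in})$ and $h_2\in C_c^\infty(\Gamma_{\rm out})$. Let $v_i^0$ solve $(\mathcal A_i-\mu_0)v_i^0=0$ with boundary value $h_i$. Then
$$v_i(\mu)=v_i^0+(\mu-\mu_0)X_i(\mu)v_i^0$$
is an entire family of $H^2$ solutions of $(\mathcal A_i-\mu)v=0$. Its boundary value $h_i(\mu)$ equals $h_i$ at $\mu_0$. It has compact support in $\Gamma_{\rm in}$ for $i=1$ and in $\Gamma_{\rm out}$ for $i=2$. Using the surface measure of $M_2$ in both integrals, define
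$$\Phi(\mu)=\int_{\Gamma_{\rm out}}\partial_\nu v_1(\mu)\,h_2(\mu)-\int_{\Gamma_{\rm in}}h_1(\mu)\,\partial_\nu v_2(\mu).$$
The function $z\mapsto\Phi(z^2)$ is even and entire, of exponential type at most $\tau_1+\tau_2$.

The maps $\Lambda_i$ extend by continuity to compactly supported $H^{3/2}$ data. Outside the spectra, Green's formula on $M_2$ gives
$$\Phi(\mu)=\int_{\Gamma_{\rm out}}\big[(\Lambda_1(\mu)-\Lambda_2(\mu))h_1(\mu)\big]\,h_2(\mu).$$
Thus $\Phi(z^2)=0$ for $z\in\pm\mathcal Z$. If $\Phi\not\equiv0$, Jensen's formula on the circle of radius $er$ allows at most $e(\tau_1+\tau_2)r+o(r)$ zeros in $|z|\le r$. This contradicts the assumption on $\mathcal Z$. Hence $\Phi(\mu_0)=0$. Since $\mu_0$, $h_1$ and $h_2$ were arbitrary, the theorem follows. \hfill$\square$

\begin{rmq}
If $\mathcal Z$ has infinite upper density, as for $z_k=k/\log(k+1)$, no knowledge of $D'$ is needed. By the Laplace transform, the conclusion is equality of the time-domain boundary responses. Uniqueness theorems for those data, such as the one for disjoint patches in \cite{LO}, then apply under their own hypotheses.
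\end{rmq}

\section{Examples}\label{s:ex}

\emph{The string.} Take the setting of \cite{CM}: $M=[0,1]$, $V=0$, $\alpha=0$ and $\Gamma=\{0\}$, so that $R=1$. Replace $\cos\omega t$ by the sawtooth $\sigma(t)=t-P\lfloor t/P\rfloor$. Then $c_0=P/2$ and $|c_k|=1/(\omega|k|)$ for $k\ne0$. If $P>2$ and $T>P+2$, the output determines $q$, $u_0$ and $u_1$. If $P<2$, the sources
$$q(x)=h'(x-P/2)-h'(x+P/2)$$
are invisible for suitable initial data. Here $h\in C_c^\infty(P/2,1)$ is extended as an odd $2$-periodic function.

\smallskip
\emph{A small sensor.} Let $M$ be the Euclidean unit disc and $\Gamma$ an arbitrarily short arc. Some diameter never meets $\overline\Gamma$, so geometric control fails in every time. Still $R\le2$. A sawtooth of any period $P>4$, recorded for a time $T>P+4$, determines the source and the initial state.

\smallskip
\emph{Far-field data.} Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a smooth bounded domain with connected exterior. For $q\in L^2(\Omega)$ and $z>0$, let $\varphi$ be the outgoing solution of $(-\Delta-z^2)\varphi=q$. By analyticity and Rellich's lemma, its far field vanishes on a nonempty open set of directions if and only if $\varphi=0$ outside $\Omega$. This says that $q$ is silent at $z$, with $\Gamma=\partial\Omega$. Condition (O) holds \cite{Lions}, and $R$ is the radius of the largest ball contained in $\Omega$.

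By Claim 2, the far fields at the frequencies $k\omega$, $k\ge1$, determine $q$ when $\omega<\pi/R$, and fail to do so when $\omega>\pi/R$. Sampling the Fourier transform of $q$ separately along each line through the origin would call for a spacing set by the diameter. For a long thin body, the true critical spacing is arbitrarily larger.

\end{document}
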